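# Computing the Shorth Plot Exactly from a Random Sample, in Higher Dimensions and in Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** In two or more dimensions, each value of the empirical shorth plot is the solution of an expensive combinatorial problem. We show that independent sampling from an *arbitrary* distribution roughly halves the exponent of its cost. Our algorithms are randomized, use exact real arithmetic, work in fixed dimension $d\ge2$, and succeed with high probability. They find the smallest ball containing a given point and a given fraction of $n$ observations in time $n^{\lceil d/2\rceil+\varepsilon}$, and the smallest ellipsoid in time $n^{\lfloor d(d+3)/4\rfloor+\varepsilon}$. They find the least median of squares line in time $n^{1+\varepsilon}$, and the best linear classifier in time $n^{d/2+\varepsilon}$. For regression with $p$ coefficients the time is $n^{p/2+\varepsilon}$, provided the covariates have all moments and put no mass on hyperplanes. Conversely, a smaller exponent for classifiers, or for balls in even dimension, would give a worst-case algorithm with exponent below $d$.

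**JEL codes:** C13, C14, C63.

**Key words:** Average-case complexity, empirical process, least median of squares, minimum volume ellipsoid, shorth plot.

## 1 Introduction

The shorth plot of Sawitzki (1994) displays, for each $x$, the length of the shortest interval containing $x$ and a fraction $\alpha$ of the data. Einmahl, Gantner and Sawitzki (2008) proved that it converges at rate $n^{-1/2}$ for unimodal densities, including those with a flat part. They also noted that, for a given $\alpha$, it can be computed from the order statistics in linear time. Their discussion points to two extensions: to higher dimensions, with sets such as ellipsoids in place of intervals, and to regression.

Natural definitions exist in both settings, and they retain the root-$n$ accuracy in coverage. The obstacle is computation. Without localization they give the minimum volume ellipsoid and the least median of squares (LMS) estimator of Rousseeuw (1984, 1985). Exact algorithms for such problems essentially enumerate an arrangement in parameter space.

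The LMS line takes $O(n^2)$ steps (Edelsbrunner and Souvaine, 1990), and LMS with $p$ coefficients about $n^p$ (Erickson et al., 2006). The smallest disc containing $k$ points takes $O(nk)$ expected steps (Har-Peled and Mazumdar, 2005). The best linear classifier in $\mathbb R^d$ takes $O(n^d)$ steps. Matheny and Phillips (2021) approximate its error rate within $\tau$ in about $n+\tau^{-d}$ steps. An error $\tau$ of order $n^{-1/2}$ is as large as the sampling fluctuation, however, and the limit theory of Kim and Pollard (1990) for such estimators asks for $\tau=o(n^{-2/3})$.

These bounds are for arbitrary point sets, whereas a statistician has a sample. One could try to exploit a unique, well-separated population optimum. But an exploratory tool should also work when there are flat parts, atoms or many competing modes. A distribution can even encode a worst-case input.

We show that none of this prevents a large saving. For every distribution, the *exact* optimum costs about as much as an approximation with $\tau=n^{-1/2}$. In particular, the planar problems for discs and for regression lines take almost linear time. A converse shows that the exponent cannot be less than half of the worst-case exponent.

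The reason is that sampling noise breaks ties. Sets whose counts are within $s$ of the optimum fall into few groups, and two sets in a group differ in only about $s^2$ observations. Thus a problem with $m$ undecided observations, solved to an accuracy slightly better than $\sqrt m$, reduces to a few smaller problems.

Section 2 defines the plots and Section 3 states the results. Examples and a discussion follow in Sections 4 and 5, and the proofs are in Section 6. We first fix the notation.

Let $X_1,\dots,X_n$ be independent with distribution $P$ on a Euclidean space, and let $P_n$ be the empirical measure. Repeated values count as separate observations. A family of sets $\{C_t\}$, indexed by a real vector $t$, is *semialgebraic* if the relation $z\in C_t$ is a fixed Boolean combination of polynomial inequalities in $(t,z)$. For a set $\Theta$ of parameters, write
$$N(t)=nP_n(C_t),\qquad M(\Theta)=\max_{t\in\Theta}N(t).$$

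All dimensions are fixed. We use the real-number model customary in computational geometry. One step suffices to draw a uniform random number, or to perform a semialgebraic operation of bounded size. Examples are finding the roots of a polynomial of bounded degree and choosing a point in a set of bounded description.

**Definition 1** *A quantity is* computable with exponent $\gamma$ *if for all $\varepsilon,A>0$ there are a randomized algorithm and an $n_0$ with the following property. For $n\ge n_0$, with probability at least $1-n^{-A}$, the algorithm returns the exact value within $n^{\gamma+\varepsilon}$ steps. The probability refers to the sample and the random numbers. Unless stated otherwise, the same algorithm and the same $n_0$ serve for every $P$.*

## 2 The Shorth Plot in Higher Dimensions and in Regression

We use three classes of sets, each with a notion of size. The first two are the closed balls and the closed ellipsoids in $\mathbb R^d$, with volume as size. For regression data $(u,y)\in\mathbb R^{p-1}\times\mathbb R$ we use the *strips*
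$$\{(u,y):|y-\beta^{\top}(1,u)|\le w\},\qquad \beta\in\mathbb R^p,\ w>0,$$
with size $w$.

**Definition 2** *For one of these classes and $0<\alpha<1$, the* empirical shorth plot *is the graph of*
$$x\mapsto S_{n,\alpha}(x)=\inf\{\operatorname{size}(C):x\in C,\ P_n(C)\ge\alpha\}.$$
*The theoretical version $S_\alpha(x)$ has $P$ in place of $P_n$. The* global shorth *is $S_{n,\alpha}=\inf_xS_{n,\alpha}(x)$.*

In regression, $S_{n,\alpha}(x)$ is small when some linear fit passes close to $x$ and close to a fraction $\alpha$ of the data. Three properties are immediate.

- *Accuracy:* Put $\tau_n=\sup_C|P_n(C)-P(C)|$. Then $S_{\alpha-\tau_n}(x)\le S_{n,\alpha}(x)\le S_{\alpha+\tau_n}(x)$ for all $x$ and all $\alpha\in(\tau_n,1-\tau_n)$. The classes are Vapnik–Chervonenkis classes, so $\tau_n=O_{\mathbb P}(n^{-1/2})$ uniformly in $P$.
- *Inversion:* Let $\Theta_{x,w}$ index the sets of size $w$ that contain $x$. Then $M(\Theta_{x,w})$ is nondecreasing in $w$, and $S_{n,\alpha}(x)=\inf\{w>0:M(\Theta_{x,w})\ge n\alpha\}$.
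- *Delocalization:* $S_{n,\alpha}=S_{n,\alpha}(x)$ for every $x$ in a globally optimal set. At coverage about $1/2$, such a set is the minimum volume ellipsoid, or the strip around the LMS fit.

## 3 Asymptotic Results

In Theorems 1 and 2, $n_0$ does not depend on $x$ or $\alpha$, except as indicated. The algorithms also identify the observations covered by an optimal set.

**Theorem 1** *Let $d\ge2$ and let $P$ be any distribution on $\mathbb R^d$. Then $S_{n,\alpha}(x)$ and $S_{n,\alpha}$ are computable with exponent $\lceil d/2\rceil$ for balls, and with exponent $\lfloor d(d+3)/4\rfloor$ for ellipsoids.*

**Theorem 2** *Consider strips, and fix $\alpha_0>0$.*

*(a) Let $p=2$ and let $P$ be any distribution. Then $S_{n,\alpha}(x)$ is computable with exponent $1$. So is $S_{n,\alpha}$ for $\alpha\ge\alpha_0$, with $n_0$ depending on $\alpha_0$.*

*(b) Let $p\ge2$ and $\alpha\ge\alpha_0$. Suppose that the distribution of $u$ has moments of all orders and gives mass zero to every affine hyperplane. Then $S_{n,\alpha}(x)$ and $S_{n,\alpha}$ are computable with exponent $p/2$. The conditional distribution of $y$ is arbitrary, and $n_0$ depends on $\alpha_0$ and on the distribution of $u$.*

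Theorem 1 rests on a more general result. A *linear class with $D$ parameters* has the form
$$C_t=\{z:\langle v(z),t\rangle\ge0\},\qquad t\in\partial[-1,1]^{D+1},$$
for a fixed polynomial map $v$. We also allow $>$ in place of $\ge$.

**Theorem 3** *Consider a linear class with $D\ge2$ parameters. Let $\Theta$ be a nonempty member of a fixed semialgebraic family of parameter sets, and let $P$ be any distribution. Then $M(\Theta)$ and a maximizer are computable with exponent $D/2$. If $D\ge3$ and $\Theta$ lies in the zero set of a nonzero homogeneous polynomial of bounded degree, they are computable with exponent $\lfloor D/2\rfloor$.*

**Theorem 4** *Suppose that one of the problems above is computable with exponent $\gamma\ge1$ for all finitely supported $P$ and, in the case of a shorth, for all $\alpha$. Then, for every $\varepsilon>0$, a randomized algorithm solves it for an arbitrary set of $m$ points in $O(m^{2\gamma+\varepsilon})$ steps, with error probability tending to zero.*

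The table compares our exponents with those of enumeration, ignoring logarithms. We know of no smaller worst-case exponents for these problems at a fixed coverage level.

| Problem | Enumeration | Random sample |
|---|---|---|
| Balls in $\mathbb R^d$ | $d$ | $\lceil d/2\rceil$ |
| Ellipsoids in $\mathbb R^d$ | $d(d+3)/2-1$ | $\lfloor d(d+3)/4\rfloor$ |
| LMS line | $2$ | $1$ |
| LMS, under the assumptions of Theorem 2(b) | $p$ | $p/2$ |
| Linear classification in $\mathbb R^d$, $d\ge2$ | $d$ | $d/2$ |
| Halfspace depth of a point in $\mathbb R^d$, $d\ge3$ | $d-1$ | $(d-1)/2$ |

## 4 Examples

### 4.1 Classification and Depth

Take data $(u,y)\in\mathbb R^d\times\{-1,1\}$ and $v(u,y)=y\,(1,u)$, with the strict inequality. Then $N(t)$ counts the observations classified correctly by a halfspace. By Theorem 3, exact empirical risk minimization has exponent $d/2$, whatever the noise in the labels.

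Next fix $x\in\mathbb R^d$, and apply the strict inequality with $v(z)=z$ to the observations $X_i-x$. Then $D=d-1$, and $n-\max_tN(t)$ is the halfspace depth of $x$. In three dimensions it is therefore computable in almost linear time. The algorithm of Rousseeuw and Struyf (1998) takes $O(n^2\log n)$ steps.

### 4.2 Resampling

A bootstrap sample from any fixed data set is an independent sample from its empirical distribution. Theorems 1, 2(a) and 3 therefore apply to each resample, however the original data were produced.

## 5 Discussion

Theorem 4 shows that our exponents for classification, for depth and for balls in even dimension cannot be lowered without beating enumeration in the worst case. This is a reduction, not an unconditional lower bound. It needs no hardness hypothesis. That matters because the usual evidence of hardness in the plane was the 3SUM hypothesis, now refuted by Alman and Vassilevska Williams (2026).

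Some gaps remain. For balls in odd dimension, and for ellipsoids with $d(d+3)/2$ even, our exponent exceeds half the enumeration exponent by $1/2$. For $p\ge3$ we need an assumption on the covariates. Our regression plot uses linear fits, and we do not treat a nonparametric conditional version. The results are asymptotic, with large constants, and we have not implemented the algorithms.

Several ideas in the proofs have earlier sources. Caponnetto and Rakhlin (2006) showed that, for Donsker classes, the set of almost minimizers of the empirical risk shrinks in diameter. The monotonicity in Lemma 3 is that behind the isolation lemma of Mulmuley et al. (1987). Related gap estimates drive the smoothed analyses of Beier and Vöcking (2006) and Röglin and Teng (2009). Those estimates lose powers of the number of variables, which we cannot afford. Lemma 1 is the ball-growing decomposition of Awerbuch and Peleg (1990) and Linial and Saks (1993).

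On the algorithmic side, Step 1 below adapts the subsampled cuttings of Matheny and Phillips (2021). Step 4 follows the sampling method of Clarkson and Shor (1989), and Lemma 4 is the parametric search of Megiddo (1983). Mount et al. (2007) gave a branch-and-bound method for the LMS line that is fast in experiments.

## 6 Proofs

We first show that nearly optimal sets form few groups (Proposition 1). We then turn this into an algorithm under two geometric conditions (Proposition 2). Finally we verify these conditions.

**Lemma 1** *Let $\rho>0$. A metric space with $\nu$ points can be partitioned into clusters, coloured with at most $1+\log_2\nu$ colours, with the following properties. Each cluster lies within $\rho\log_2\nu$ of one of its points, called its centre. Distinct clusters of the same colour are more than $\rho$ apart.*

**Proof:** To form a colour, let $V$ be the set of points not yet in a cluster. While $V\ne\emptyset$, choose $Z\in V$ and let $V_j$ be the set of points of $V$ within $j\rho$ of $Z$. Take the least $j\ge0$ with $|V_{j+1}|\le2|V_j|$. Then $2^j\le|V_j|\le\nu$. Make $V_j$ a cluster and delete $V_{j+1}$ from $V$. Later clusters of this colour are more than $\rho$ from $V_j$. Each colour uses at least half of the remaining points. □

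In the next two lemmas, $\mathcal F$ is a nonempty family of at most $m^A$ subsets of $\{1,\dots,m\}$, with the metric $|F\triangle G|$. We put $L=\log m$ and take $m$ large. Constants $c,c_1,c_2$ depend only on $A$ and $\varepsilon$. For a vector $g$ we write $g(B)=\sum_{i\in B}g(i)$.

**Lemma 2** *For every $r\ge1$ there are vectors $g_F\in[0,\infty)^m$, $F\in\mathcal F$, with $\|g_F\|_1\le cL^3$ and $\|g_F\|_\infty\le cL/r$, such that*
$$g_F(F\triangle G)+g_G(F\triangle G)\ge1\quad\text{whenever }|F\triangle G|>r.\tag{1}$$

**Proof:** For each scale $\rho=2^jr\le2m$, $j\ge1$, apply Lemma 1 with $2\rho$. Let $\mathcal Z_\rho(F)$ be the set of centres of the clusters within distance $\rho$ of $F$. It has at most one element per colour, and each element is within $c\rho L$ of $F$. Define
$$g_F=\sum_\rho\frac2\rho\sum_{Z\in\mathcal Z_\rho(F)}1_{F\triangle Z}.$$
There are at most $cL$ scales and $cL$ colours, which gives the norm bounds.

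If $|F\triangle G|>r$, choose the scale with $\rho/2<|F\triangle G|\le\rho$. The centre $Z$ of the cluster of $F$ belongs to both $\mathcal Z_\rho(F)$ and $\mathcal Z_\rho(G)$. Every element of $F\triangle G$ lies in $F\triangle Z$ or in $G\triangle Z$. So the left side of (1) is at least $2|F\triangle G|/\rho>1$. □

**Lemma 3** *Let $\xi$ be a uniformly random subset of $\{1,\dots,m\}$, and put $H_\xi(F)=|F\cap\xi|$. Let $s\ge1$ and $m\ge m_0(A,\varepsilon)$. With probability at least $1-m^{-A}$, the family*
$$\{F\in\mathcal F:H_\xi(F)\ge\max_{\mathcal F}H_\xi-s\}$$
*is covered by at most $m^\varepsilon$ sets of diameter at most $s^2m^\varepsilon$.*

**Proof:** Put $r=s^2m^{\varepsilon/2}$ and $T=m^{\varepsilon/2}$. Apply Lemma 1 with $\rho=r$, and fix one colour. The *leader* of a cluster is its maximizer of $H_\xi$, with ties broken by a fixed order. Let $K_a(\xi)$ be the number of clusters of this colour whose leader is within $a$ of $\max_{\mathcal F}H_\xi$. We claim that, if $a\ge1$ and $a^2L^8\le r$, then
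$$T\,\mathbb P(K_a\ge T)\le c\,\mathbb P(K_{a'}\ge T)+m^{-A-1},\qquad a'=c_2aL^4.\tag{2}$$

For $F$ of this colour, let $E_F$ be the set of $\xi$ for which $F$ is a leader within $a$ of the maximum and $K_a(\xi)\ge T$. Then
$$T\,\mathbb P(K_a\ge T)\le\sum_F\mathbb P(\xi\in E_F).\tag{3}$$
We shall move $\xi$ slightly towards $F$, in a way that makes these events disjoint.

Put $\theta=8(a+c_1L)+1$, with $c_1$ chosen below, and $\pi_F=\theta g_F$. By Lemma 2,
$$\|\pi_F\|_1\le caL^4,\qquad\|\pi_F\|_2^2\le\|\pi_F\|_1\|\pi_F\|_\infty\le ca^2L^6/r\le1/L.\tag{4}$$
Obtain $\xi'$ from $\xi$ as follows. Independently for each $i$, with probability $\pi_F(i)$, make $\xi$ agree with $F$ at $i$. Let $W$ be the set of coordinates that actually change. The events $\{i\in W\}$ are independent, with probabilities $\pi_F(i)/2$. For every $G\in\mathcal F$,
$$H_{\xi'}(F)-H_{\xi'}(G)=H_\xi(F)-H_\xi(G)+|W\cap(F\triangle G)|.\tag{5}$$
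By Chernoff's bounds we can choose $c_1$ so that, with probability at least $1-m^{-2A-2}$,
$$|W|\le\|\pi_F\|_1+c_1L,\qquad|W\cap(F\triangle G)|\ge\tfrac14\pi_F(F\triangle G)-c_1L\quad\text{for all }G\in\mathcal F.$$

Suppose that these bounds hold and that $\xi\in E_F$. Then $\xi'$ belongs to the set $E'_F$ of configurations with the following three properties:

(i) $F$ is a leader;

(ii) $H_{\xi'}(F)-H_{\xi'}(G)\ge\frac14\pi_F(F\triangle G)-a-c_1L$ for all $G\in\mathcal F$;

(iii) $K_{a'}(\xi')\ge T$.

Indeed, (i) and (ii) follow from (5). For (iii), each count changes by at most $|W|$, and $a+2|W|\le a'$ for a suitable $c_2$.

The sets $E'_F$ are disjoint. For $F\neq G$ in the same cluster this follows from (i). For $F$ and $G$ in different clusters we have $|F\triangle G|>r$. Adding the inequalities (ii) for $F$ and for $G$, and using (1), would give $0\ge\theta/4-2a-2c_1L$, which is false.

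It remains to compare the laws of $\xi'$ and $\xi$. Let $\zeta_i=1$ if a configuration agrees with $F$ at $i$, and $\zeta_i=-1$ otherwise. The law of $\xi'$ has density
$$\prod_i(1+\pi_F(i)\zeta_i)\le\exp\Big(\sum_i\pi_F(i)\zeta_i\Big)$$
with respect to the law of $\xi$. Under the law of $\xi'$, the $\zeta_i$ are independent and the sum has mean $\|\pi_F\|_2^2$. By (4) and Hoeffding's inequality, the sum is bounded by a constant with probability at least $1-m^{-2A-2}$. Hence
$$\mathbb P(\xi\in E_F)\le c\,\mathbb P(\xi\in E'_F)+2m^{-2A-2}.$$
Summing over $F$, and using (3), disjointness and (iii), gives (2).

Now apply (2) with $a=s(c_2L^4)^j$ for $0\le j<q=\lceil2(A+2)/\varepsilon\rceil$. The condition $a^2L^8\le r$ holds for large $m$. We obtain
$$\mathbb P(K_s\ge T)\le(c/T)^q+2m^{-A-1}.$$
A union bound over the colours shows that, with probability at least $1-m^{-A}$, the family in the lemma meets at most $cLT\le m^\varepsilon$ clusters. Each has diameter at most $cLr\le s^2m^\varepsilon$. □

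**Fact 1** *[Basu et al. (2006), Chapters 7 and 14] In a bounded number of variables, $m$ polynomials of bounded degree have $m^{O(1)}$ sign patterns. A first-order formula built from them is equivalent to a quantifier-free formula with $m^{O(1)}$ polynomials of bounded degree.*

Let $\{C_t\}$ and $\{\Theta_\omega\}$ be semialgebraic families. By Fact 1, the sets $C_t$ cut out $m^{O(1)}$ subsets, or *traces*, from $m$ given points. For each trace, the statement that some $t\in\Theta_\omega$ produces it is a first-order formula in $\omega$. Applying Fact 1 again, only $m^{O(1)}$ different families of traces arise as $\omega$ varies.

Let $h(t,t')$ be the number of observations in $C_t\triangle C_{t'}$.

**Proposition 1** *Let $\varepsilon,A>0$, and let $n\ge n_0$, where $n_0$ does not depend on $P$. With probability at least $1-n^{-A}$, the following holds for all $\omega$ and all $s\ge1$. Among the $t\in\Theta_\omega$ with $N(t)\ge M(\Theta_\omega)-s$, at most $n^\varepsilon$ can be pairwise at $h$-distance greater than $s^2n^\varepsilon$.*

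**Proof:** Draw $m=2n$ independent observations and condition on them. Apply Lemma 3, with $\varepsilon/2$ and a sufficiently large exponent in place of $A$, to each of the $m^{O(1)}$ families of traces and each $s\in\{1,\dots,n\}$. Integer values of $s$ suffice, because counts are integers.

Now condition on $|\xi|=n$, an event of probability at least $1/(2n+1)$. This multiplies the failure probability by at most $2n+1$. The observations indexed by $\xi$ form an independent sample of size $n$ from $P$. For this sample $N$ is $H_\xi$, and $h$ is at most the distance between the traces on all $2n$ observations. □

An observation *crosses* a parameter set $\Delta$ if it belongs to $C_t$ for some but not all $t\in\Delta$. A *piece* is a polyhedron in parameter space defined by a bounded number of strict or weak linear inequalities. We need two conditions on $\Theta$. They are to hold for every $\nu\ge2$ and every set $R$ of at most $\nu$ observations.

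**(G1)** *In $\nu^{O(1)}$ steps one can cover $\Theta$ by $O(\nu^\delta\log\nu)$ pieces $E$ such that no element of $R$ crosses any $E\cap\Theta$.*

**(G2)** *Given $t_0\in\Theta$, one can cover $\{t\in\Theta:C_t\cap R=C_{t_0}\cap R\}$ in the same way by $O(\nu^\sigma\log\nu)$ pieces.*

**Proposition 2** *Let $\delta\ge2$ and $\gamma=\max(\delta/2,\sigma)$. Then $M(\Theta)$ and a maximizer are computable with exponent $\gamma$ for the members $\Theta$ of $\{\Theta_\omega\}$ that satisfy (G1) and (G2). One exceptional event serves for all of them.*

**Proof:** Fix $\eta<1/6$ with $1/\eta$ an integer, and put $b=n^\eta$. Below, $\tilde O$ hides powers of $\log n$, which may depend on $\eta$. The exponents in $b^{O(1)}$ do not depend on $\eta$.

A *cell* is a nonempty intersection of some $\Theta_\omega$ with at most $2/\eta$ pieces. The cells form a semialgebraic family. We work on the event of Proposition 1 for this family, with $\varepsilon=\eta^2$, so that $n^\varepsilon=b^\eta$. A cell has *order* $m$ if at most $m$ observations cross it.

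Give the observations independent uniform labels in $[0,1]$. Let $F$ be the set of observations that cross some cell, or that lie in some $C_t\setminus C_{t'}$ or $C_t\triangle C_{t'}$. By Fact 1 there are $n^{O(1)}$ such sets, where the exponent may depend on $\eta$. Let $I$ be one of the $\tilde O(1)$ nonrandom label intervals used below. Let $Y$ count the members of $F$ with label in $I$, and put $\mu=|F||I|$.

Take $\lambda=c\log n$ with $c$ large. By Bernstein's inequality, outside an event of probability $n^{-A-1}$, all these counts satisfy
$$|Y-\mu|\le\sqrt{\lambda\mu}+\lambda,\quad\text{and hence}\quad Y\le2\mu+2\lambda,\quad\mu\le2Y+3\lambda.\tag{6}$$
We assume (6) from now on. In particular:

(7) A cell has order $m'$ if it is crossed by no observation whose label lies in one of these intervals of length $3\lambda/m'$.

The algorithm is recursive. Its input is a cell $\Delta$ of order $m$, the list of observations crossing $\Delta$, and the number of observations contained in every $C_t$, $t\in\Delta$. It starts with $\Delta=\Theta$ and $m=n$.

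If $m\le b^6$, apply (G1) to the whole list. Then $N$ is constant on each resulting cell, and we find $M(\Delta)$ in $b^{O(1)}$ steps. Otherwise put
$$s=\sqrt m/b,\qquad r=(6s)^2b^\eta=36\,m\,b^{\eta-2},$$
and let $t^*$ maximize $N$ on $\Delta$.

*Step 1: approximate all counts to within $s$.* Put $m_j=m/b^j$, and let $J$ be the first index with $m_J\le s$. Put $\pi_j=\min\{1,3\lambda bm_j/s^2\}$. We build a tree of cells with root $\Delta$, in which the cells at level $j$ have order $m_j$. Each cell has a representative point. A cell at level $j<J$ stores only those crossing observations whose label is at most $\pi_j$. By (6) there are $O(\lambda b(m_j/s)^2)$ of them.

To split such a cell, apply (G1) to the crossing observations with label at most $3\lambda/m_{j+1}$. These are stored, because $m_j>s$ implies $3\lambda/m_{j+1}\le\pi_j$. By (6) there are $O(\lambda b)$ of them. Intersecting the pieces with the cell gives $\tilde O(b^\delta)$ children, which have order $m_{j+1}$ by (7). Their stored lists are sublists of the parent's list.

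Compute $N$ exactly at the representative of the root. Let $t$ and $t'$ represent a cell at level $j$ and one of its children. Each of $C_{t'}\setminus C_t$ and $C_t\setminus C_{t'}$ contains at most $m_j$ observations, all of which cross the parent. Estimate each of these two numbers by $Y/\pi_j$, using the stored list. The error is zero if $\pi_j=1$. Otherwise, by (6), it is at most
$$\sqrt{\lambda m_j/\pi_j}+\lambda/\pi_j\le s/\sqrt b.$$
Adding along the tree gives estimates $\hat N$ at the representatives of the leaves, with
$$|\hat N-N|\le2Js/\sqrt b\le s.$$

Level $j<J$ has $\tilde O((m/m_j)^\delta)$ cells, each treated in $b^{O(1)}(m_j/s)^2$ steps. Since $\delta\ge2$ and $m_j>s$, the total cost, and hence the number of leaves, is at most
$$b^{O(1)}(m/s)^\delta=b^{O(1)}m^{\delta/2}.$$

*Step 2: keep the promising leaves.* Keep the leaf representatives with $\hat N\ge\max\hat N-3s$. A leaf containing $t^*$ has a representative $t$ with $h(t,t^*)\le s$. Therefore
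$$M(\Delta)-2s\le\hat N(t)\le\max\hat N\le M(\Delta)+s.$$
So $t$ is kept, and every kept point satisfies $N\ge M(\Delta)-6s$.

*Step 3: group them.* Let $\hat h(t,t')$ count the observations in $C_t\triangle C_{t'}$ with label at most $\lambda/r$. For $t,t'\in\Delta$, only $O(\lambda b^2)$ listed observations need to be inspected. By (6),
$$h\le r\ \Rightarrow\ \hat h\le4\lambda,\qquad\hat h\le4\lambda\ \Rightarrow\ h\le11r.$$
Greedily select a maximal set of kept points that are pairwise at $\hat h$-distance greater than $4\lambda$. They are pairwise at $h$-distance greater than $r=(6s)^2b^\eta$. By Proposition 1, applied to $\Delta$, there are at most $b^\eta$ of them. By maximality, some selected point $t_0$ satisfies $h(t_0,t^*)\le11r+s\le12r$. This step costs $b^{O(1)}$ per leaf.

*Step 4: recurse near the selected points.* Take $q=\lceil2\lambda\rceil+2$ consecutive label intervals, each of length $3\lambda b/m$. For each interval, let $R$ be the set of listed observations with label in it, so that $|R|=O(\lambda b)$. Apply (G2) to $R$ and to each selected point, and intersect the pieces with $\Delta$. This gives $\tilde O(b^{\sigma+\eta})$ cells, which have order $m/b$ by (7). Compute their input by scanning the list of $\Delta$, solve them recursively, and return the best result.

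One of these cells contains $t^*$. To see this, apply (6) to the observations in $C_{t_0}\triangle C_{t^*}$ and the union of the $q$ intervals. Here
$$\mu\le12r\cdot3q\lambda b/m=O(\lambda^2b^{\eta-1})\le1/2,$$
so $Y\le2\lambda+1<q$. Some interval thus contains the label of none of these observations. For the corresponding $R$, the parameters $t^*$ and $t_0$ have the same trace. This proves correctness.

The recursion and the trees of Step 1 both have depth at most $1/\eta$, so all the sets used are cells. At recursion depth $j$ there are $\tilde O(b^{j(\sigma+\eta)})$ calls, each costing $b^{O(1)}(n/b^j)^{\delta/2}$. Since $b^j\le n$, we have $b^{j\eta}\le b$. The total cost is therefore at most
$$b^{O(1)}\max_{0\le j\le1/\eta}b^{j\sigma}(n/b^j)^{\delta/2}\le n^{\gamma+O(\eta)}.$$
It remains to choose $\eta$ small. □

A *flag* of a polytope is a maximal chain of faces. The bottom-vertex triangulation of a polytope uses only its vertices and has at most as many simplices as the polytope has flags; see Matoušek (2002), Chapter 6.

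**Fact 2** *[Matoušek (2002), Chapters 5 and 6; Aronov et al. (1993)] Let $D$ be fixed.*

*(a) A polytope in $\mathbb R^D$ defined by $\nu$ inequalities has $O(\nu^{\lfloor D/2\rfloor})$ flags.*

*(b) The regions into which $\nu$ hyperplanes divide a $D$-dimensional cube have $O(\nu^D)$ flags in total.*

*(c) Those regions whose closures meet the zero set of a nonzero polynomial $\phi$ of bounded degree have $O(\nu^{D-1}\log\nu)$ flags in total.*

In general position these are the upper bound theorem, the standard count of faces, and the zone theorem for algebraic surfaces. They persist in degenerate position, because a small generic perturbation does not decrease the number of flags of a region. For (c), apply the zone theorem to the surface $\phi^2=\tau$ with $\tau>0$ small. This surface crosses every region concerned, both before and after a sufficiently small perturbation.

**Proof of Theorem 3:** Treat each facet of $[-1,1]^{D+1}$ separately. It is a $D$-dimensional cube, on which an observation $z$ defines the hyperplane $\langle v(z),t\rangle=0$, unless this function is constant there. A relatively open simplex lying weakly on one side of the hyperplane is either contained in it or disjoint from it. So $z$ does not cross such a simplex.

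For (G1), triangulate the regions defined by $R$, and keep the relatively open faces of the simplices that meet $\Theta$. Fact 2(b) gives $\delta=D$. In the hypersurface case the polynomial does not vanish identically on any facet, by homogeneity, and Fact 2(c) gives $\delta=D-1$.

For (G2), the parameters with the same trace on $R$ as $t_0$ lie in one polytope, which has one weak inequality for each element of $R$. Triangulate it and take all relatively open faces. Fact 2(a) gives $\sigma=\lfloor D/2\rfloor$. Now apply Proposition 2. □

**Lemma 4** *Suppose that Proposition 2 applies to $\Theta(w)$, $w>0$, where the relation $t\in\Theta(w)$ is semialgebraic of bounded description and $M(\Theta(w))$ is nondecreasing in $w$. Suppose that the pieces in (G1) and (G2) are given by fixed semialgebraic functions of $w$, the remaining parameters of $\Theta(w)$, and boundedly many observations. Suppose also that they are found by tests of bounded size on these quantities. Then*
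$$S=\inf\{w>0:M(\Theta(w))\ge n\alpha\}$$
*is computable with the same exponent. The same holds for a union of $B$ sets of this kind whose joint maximum is nondecreasing in $w$, at $B$ times the cost.*

**Proof:** Fix the labels and work outside the exceptional event, so that the algorithm is correct and fast for every $w$. Choose representatives by a fixed semialgebraic rule. The algorithm then depends on $w$ only through tests of bounded size, and the answer to each test changes at boundedly many computable values of $w$.

Treat all cells at the same stage in parallel. The tests then form $b^{O(1)}$ rounds, each determined by the answers in earlier rounds. Indeed, a use of (G1) or (G2) takes $b^{O(1)}$ steps, and a batch of crossing or membership tests takes one round. The greedy selection uses only stored answers.

Maintain an interval with $w_-\le S\le w_+$, initially $[0,\infty]$, and simulate the algorithm for an unspecified $w\in(w_-,w_+)$. In each round, sort the values at which an answer changes. Locate $S$ among them by binary search, using $O(\log n)$ ordinary runs. All answers in that round are then constant on the new open interval.

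At the end, $M(\Theta(w))$ is constant on $(w_-,w_+)$. If this constant is at least $n\alpha$, then $S=w_-$. Otherwise $S=w_+$. The cost has grown by a factor $b^{O(1)}$. In the first case, one more round gives a trace that is feasible throughout $(w_-,w_+)$. In the second, the ordinary run at $w_+$ gives an optimal trace. For a union, run the $B$ algorithms in parallel. □

The pieces constructed in the proof of Theorem 3, and those below, have the form required in Lemma 4.

**Proof of Theorem 1:** An ellipsoid has the form $\{z:(z,1)^\top Q(z,1)\le0\}$, where $Q$ is symmetric, its upper left $d\times d$ block $Q_0$ is positive definite, and $\det Q<0$. Thus ellipsoids belong to a linear class with $D=d(d+3)/2$. The volume equals $w$ precisely when
$$\kappa_d^2(-\det Q)^d-w^2(\det Q_0)^{d+1}=0,$$
where $\kappa_d$ is the volume of the unit ball. The left side is a nonzero homogeneous polynomial in $Q$.

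Balls are the case in which $Q_0$ is a multiple of the identity. Then $D=d+1$, and the polynomial remains nonzero. In both cases the proof of Theorem 3 verifies (G1) and (G2) for $\Theta_{x,w}$, with $\gamma=\lfloor D/2\rfloor$. Apply Lemma 4 and the Inversion property. For the global shorth, omit the constraint $x\in C_t$. □

**Proof of Theorem 2:** (a) Fix $x=(x_1,x_2)$ and $w$. Write the central line of a strip as $y=x_2+e+a(u-x_1)$, and use $(a,e)$ as parameter. The strip contains $x$ if and only if $|e|\le w$. It contains $z=(u,y)$ if and only if
$$|e-\ell_z(a)|\le w,\qquad\ell_z(a)=y-x_2-a(u-x_1).$$
Each observation defines two lines in the $(a,e)$-plane. The trapezoidal decomposition of their arrangement gives (G1) with $\delta=2$.

For (G2) the localization is essential. Given $|e|\le w$, the point $z$ lies outside the strip if and only if
$$e<\ell_z(a)-w\ \text{ when }\ell_z(a)\ge0,\qquad e>\ell_z(a)+w\ \text{ when }\ell_z(a)<0.$$
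Prescribing the trace on $R$ therefore imposes $O(\nu)$ bounds on $e$. Each is linear in $a$ and applies on a half-line or on the whole line.

Divide the bounds into four kinds: upper or lower, and strict or weak. The envelope of each kind has $O(\nu\log\nu)$ breakpoints, by the bound for envelopes of line segments (Sharir and Agarwal, 1995). Cut the $a$-axis at all of them. Over each resulting point or open interval, the parameters with the prescribed trace form a piece. Thus (G2) holds with $\sigma=1$, and Lemma 4 gives $S_{n,\alpha}(x)$.

For the global shorth, choose $O(\alpha_0^{-1}\log n)$ observations at random and use each as $x$. With probability at least $1-n^{-A-1}$, one of them lies in a fixed optimal strip, where width zero is allowed. By Delocalization, the smallest value found is $S_{n,\alpha}$. The exceptional event in Proposition 2 is common to all $x$, so this choice of $x$ is permitted.

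(b) Fix a small $\varepsilon'>0$ and write $\tilde u_i=(1,u_i)$. Call a $p$-tuple of observations *good* if its vectors $\tilde u$ form a basis in which every $\tilde u_i$ has coefficients of $\ell_1$-norm at most $n^{\varepsilon'}$. This can be checked in $O(n)$ steps.

The determinant of $p$ independent copies of $\tilde u$ is nonzero almost surely. Choose $c>0$ such that its absolute value is below $c$ with probability at most $\alpha_0^p/4$. By the bounded differences inequality, at most a fraction $\alpha_0^p/2$ of the $n^p$ tuples have absolute determinant below $c$, except with exponentially small probability. By the moment assumption, $\max_i\|\tilde u_i\|\le n^{\varepsilon'/(2p)}$ except with probability $o(n^{-A})$. Cramer's rule then shows that all the other tuples are good, for large $n$.

Hence at least a fraction $\alpha_0^p/2$ of all tuples are good and lie in a fixed optimal strip. Among $O(\log n)$ random tuples, one has both properties with probability at least $1-n^{-A-1}$. So it suffices to minimize the width over the strips that contain a given good tuple, and that contain $x$ in the localized case.

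For given $w$, use the $p$ residuals of the tuple as coordinates for $\beta$. They range over $[-w,w]^p$. Divide this cube into $\lceil2n^{\varepsilon'}\rceil^p$ equal subcubes. On each subcube, the residual of every observation varies by at most $w$, so it cannot take both values $w$ and $-w$. On that subcube, membership of an observation in the strip is therefore decided by a single linear inequality.

The argument for Theorem 3 now gives (G1) and (G2) on each subcube, with $\delta=p$ and $\sigma=\lfloor p/2\rfloor$. The maximum over all subcubes is nondecreasing in $w$. Apply Lemma 4 to their union, and take $\varepsilon'$ small. □

**Proof of Theorem 4:** Given arbitrary points $z_1,\dots,z_m$, draw $n=\lceil cm^2\log m\rceil$ observations from their empirical distribution. Let $N_0(t)$ be the number of original points in $C_t$. There are $m^{O(1)}$ traces. For large $c$, Hoeffding's inequality therefore shows that, with probability tending to one,
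$$|mN(t)/n-N_0(t)|<1/3\quad\text{for all }t.$$
Since $N_0$ takes integer values, every maximizer of $N$ on $\Theta$ maximizes $N_0$ on $\Theta$. Moreover, $N_0(t)\ge k$ if and only if $P_n(C_t)\ge(k-\frac12)/m$. So the shorth of the sample at level $(k-\frac12)/m$ equals the shorth of the original points for $k$ covered points. Running the assumed algorithm on the sample takes $n^{\gamma+\varepsilon/3}=O(m^{2\gamma+\varepsilon})$ steps. □
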